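# A Short Proof of the ESP Criterion for Box-Mengerian Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hypergraph with edge-vertex incidence matrix $A$ is box-Mengerian if the system $Ax \ge \mathbf 1$, $x \ge \mathbf 0$ is box-totally dual integral (box-TDI). Chen, Chen, and Zang proved that this is the case if, for all rational bounds and all even weights with finite optimum, some best integral dual solution admits an equitable subpartition. In particular, every ESP (equitably subpartitionable) hypergraph is box-Mengerian. In this paper we give a short proof of their theorem that uses no outside result except linear programming duality. Once the dual variables of the bounds are eliminated, the integrality gap is seen to be bounded by the number of edges and to at least double when the weights are doubled, so it is zero. The same argument yields a common generalization of their two half-integral criteria, and it carries over to systems with an integral constraint matrix.

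**MSC subject classification.** Primary: 90C10, 90C27, 90C57.

**Key words.** Hypergraph, box-total dual integrality, equitable subpartition, packing, covering.

## 1 Introduction

A standard way to obtain a combinatorial min-max theorem is to show that a linear program (LP) and its dual have integral optimal solutions. A rational system $Ax \ge b$, $x \ge \mathbf 0$ is *totally dual integral* (TDI) if the dual of $\min\{w^Tx : Ax \ge b,\ x \ge \mathbf 0\}$ has an integral optimal solution whenever $w$ is integral and the optimum is finite. It is *box-totally dual integral* (box-TDI) if it remains TDI after the addition of any rational bounds $l \le x \le u$, where $u$ may have coordinates $+\infty$. These notions go back to Edmonds and Giles [6]; see Lancini and Pisanu [7] for a recent survey.

Let $\mathcal H = (V,\mathcal E)$ be a hypergraph and let $A$ be its $\mathcal E - V$ incidence matrix. If $Ax \ge \mathbf 1$, $x \ge \mathbf 0$ is box-TDI, then $\mathcal H$ is called *box-Mengerian*. The relevant LP-duality equation is

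$$
\begin{aligned}
&\min\{w^Tx : Ax \ge \mathbf 1,\ x \ge \mathbf 0,\ l \le x \le u\}\\
&\qquad=\max\{\alpha^T\mathbf 1+\beta^Tl-\gamma^Tu : A^T\alpha+\beta-\gamma \le w,\ \ \alpha,\beta,\gamma \ge \mathbf 0\},
\end{aligned}\tag{1.1}
$$

where $\gamma(v)$ is fixed at $0$ and its term omitted if $u(v)=+\infty$. Cook [2] characterized box-TDI systems, and Schrijver (Theorem 5.35 in [11]) gave a sufficient condition based on total unimodularity. Chen, Chen, and Zang [1] found a combinatorial criterion and applied it to paths in trees, cycles in graphs and tournaments, and matroid ports. The purpose of this paper is to simplify the proof of their criterion.

We adopt the notation of [1]. The maximization problem in (1.1) and its value are both denoted by $\mathrm{Max}(A,l,u,w)$, and we write $\mathrm{Max}(A,l,u,w;\mathbb Z)$ when $\alpha,\beta,\gamma$ are required to be integral. If $l,u\in\mathbb Q^V$ and the former is finite, then the latter has an optimal solution. Indeed, it is feasible (take $\alpha=\beta=\mathbf 0$ and $\gamma$ large), and its objective values are bounded above and have a common denominator.

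A *collection* is a multiset, and sizes and unions of collections take multiplicities into account. We identify a vector $\alpha\in\mathbb Z_+^{\mathcal E}$ with the edge collection in which each edge $U$ occurs $\alpha(U)$ times. For an edge collection $\Lambda$, let $d_\Lambda(v)$ be the number of its members containing $v$. Two edge collections $\Lambda_1,\Lambda_2$, not necessarily drawn from $\Lambda$, form an *equitable subpartition* of $\Lambda$ if

(i) $|\Lambda_1|+|\Lambda_2| \ge |\Lambda|$;

(ii) $d_{\Lambda_1}(v)+d_{\Lambda_2}(v) \le d_\Lambda(v)$ for all $v\in V$; and

(iii) $d_{\Lambda_i}(v) \le \lceil d_\Lambda(v)/2\rceil$ for all $v\in V$ and $i=1,2$.

If every edge collection has such a subpartition, then $\mathcal H$ is called *ESP*. This property is due to Ding and Zang [4]. The main theorem of [1] (Theorem 1.2 there) asks for less.

**Theorem 1.1** [1] *Let $\mathcal H=(V,\mathcal E)$ be a hypergraph with incidence matrix $A$. Assume that, whenever $l,u\in\mathbb Q^V$, $w\in\mathbb Z^V$, and $\mathrm{Max}(A,l,u,w)$ is finite, the program $\mathrm{Max}(A,l,u,2w;\mathbb Z)$ has an optimal solution $(\alpha^*,\beta^*,\gamma^*)$ in which the collection $\alpha^*$ admits an equitable subpartition. Then $\mathcal H$ is box-Mengerian.*

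**Corollary 1.2** [1] *All ESP hypergraphs are box-Mengerian.*

The proof in [1] has three parts. It normalizes $\beta^*$ and $\gamma^*$ by three exchange arguments. It then splits both vectors in two and verifies feasibility by a case analysis on parities. Finally, it invokes a theorem of Schrijver and Seymour (Theorem 22.13 in [10]), which reduces total dual integrality to a comparison of integral and half-integral optima. Ding, Zang, and Zhao [5] followed the same route for box-perfect graphs. Ding, Tan, and Zang [3] extended the ESP method to general systems. Recently, Lancini and Pisanu [8], who take the result of [3] as known, showed that not every box-TDI polyhedron has an ESP description.

Our proof needs none of the three parts. We eliminate $\beta$ and $\gamma$ at the outset, leaving a function of $\alpha$ alone with no constraint other than $\alpha\ge\mathbf 0$. There is then nothing to normalize and no feasibility to verify. Moreover, $\alpha$ can simply be rounded down, which makes the Schrijver-Seymour theorem unnecessary.

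The comparison of $2w$ with $w$ is retained from [1], and the idea of repeated halving is the one behind the Schrijver-Seymour theorem. The elimination is ordinary Lagrangian duality, and evaluating a concave function at rounded midpoints is familiar from discrete convex analysis (see [9]). Our contribution is the observation that together these devices reduce Theorem 1.1 to a few lines.

The method also applies to half-integrality. As in [1], $\mathcal H$ is *box-half-Mengerian* if the maximum in (1.1) has a half-integral optimal solution for all bounds $l,u$ as above and all integral $w$ with finite optimum. A *quasi-equitable subpartition* of $\Lambda$ is a pair $\Lambda_1,\Lambda_2$ satisfying (i), (ii), and

(iii′) $d_{\Lambda_i}(v) \le 2\lceil d_\Lambda(v)/4\rceil$ for all $v\in V$ and $i=1,2$; and

(iv′) $|d_{\Lambda_1}(v)-d_{\Lambda_2}(v)| \le 2$ for every $v$ at which (ii) is an equality.

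**Theorem 1.3** *Let $\mathcal H=(V,\mathcal E)$ be a hypergraph with incidence matrix $A$. Assume that, whenever $l,u\in\mathbb Q^V$, $w\in\mathbb Z^V$, and $\mathrm{Max}(A,l,u,w)$ is finite, the program $\mathrm{Max}(A,l,u,4w;\mathbb Z)$ has an optimal solution $(\alpha^*,\beta^*,\gamma^*)$ in which the collection $\alpha^*$ admits a quasi-equitable subpartition. Then $\mathcal H$ is box-half-Mengerian.*

This contains Theorem 1.4 of [1], which requires the inequality in (iv′) at every vertex. It also contains Theorem 1.6 of [1], which requires a quasi-equitable subpartition of every edge collection.

Theorems 1.1 and 1.3 are proved in Section 2. In Section 3 we apply the same argument to more general linear systems.

## 2 Proofs

We first dispose of negative and infinite bounds. Call a pair $l,u\in\mathbb Q^V$ *proper* if $l\ge\mathbf 0$ and some $x$ satisfies $Ax\ge\mathbf 1$ and $l\le x\le u$. For a proper pair, $\mathrm{Max}(A,l,u,w)$ is finite for every $w$, by LP duality.

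**Lemma 2.1** *If $\mathrm{Max}(A,l,u,w)$ has an integral (resp. half-integral) optimal solution for every proper pair $l,u$ and every $w\in\mathbb Z^V$, then $\mathcal H$ is box-Mengerian (resp. box-half-Mengerian).*

**Proof.** Take arbitrary bounds $l,u$ and an integral $w$ with finite optimum, and let $x^*$ attain the minimum in (1.1). Replace each negative $l(v)$ by $0$ and each infinite $u(v)$ by an integer larger than $x^*(v)$. The new pair is proper and $x^*$ remains optimal. Take an integral (resp. half-integral) optimal dual solution for the new pair. By complementary slackness, $\gamma(v)=0$ wherever $u(v)$ was infinite. Resetting $\beta(v)$ to $0$ wherever $l(v)$ was negative gives a dual solution of value $w^Tx^*$ for the original bounds. ■

**Proof of Theorem 1.1.** By Lemma 2.1, we may fix a proper pair $l,u$. For $w\in\mathbb Z^V$, abbreviate $\mathrm{Max}(A,l,u,w)$ to $M(w)$ and $\mathrm{Max}(A,l,u,w;\mathbb Z)$ to $M_{\mathbb Z}(w)$. We have to show that the gap $g(w)=M(w)-M_{\mathbb Z}(w)$ is zero.

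For $v\in V$, let $\varphi_v(t)=\min\{l(v)t,\ u(v)t\}$. Since $0\le l(v)\le u(v)$, this function is nondecreasing, and it is linear on each of the half-lines $t\ge0$ and $t\le0$. For $\alpha\in\mathbb R_+^{\mathcal E}$, set

$$f(\alpha,w)=\alpha^T\mathbf 1+\sum_{v\in V}\varphi_v\big(w(v)-(A^T\alpha)(v)\big).$$

(1) $M(w)$ is the maximum of $f(\alpha,w)$ over all $\alpha\ge\mathbf 0$, and $M_{\mathbb Z}(w)$ is its maximum over all integral $\alpha\ge\mathbf 0$.

Indeed, put $s=w-A^T\alpha$. If $\beta,\gamma\ge\mathbf 0$ and $\beta-\gamma\le s$, then

$$l(v)\beta(v)-u(v)\gamma(v)\ \le\ \varphi_v\big(\beta(v)-\gamma(v)\big)\ \le\ \varphi_v(s(v)).$$

Equality holds throughout for $\beta=\max\{s,\mathbf 0\}$ and $\gamma=\max\{-s,\mathbf 0\}$, and these vectors are integral when $\alpha$ is. So (1) holds.

(2) $0\le g(w)\le|\mathcal E|$ for all $w\in\mathbb Z^V$.

The lower bound is clear. For the upper bound, round an optimal $\alpha$ down. This lowers $\alpha^T\mathbf 1$ by at most $|\mathcal E|$ and lowers no other term of $f(\alpha,w)$.

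(3) $g(2w)\ge 2g(w)$ for all $w\in\mathbb Z^V$.

By hypothesis and (1), some collection $\Lambda$ with $f(\Lambda,2w)=M_{\mathbb Z}(2w)$ has an equitable subpartition $\Lambda_1,\Lambda_2$. Fix $v$, and put $t=2w(v)-d_\Lambda(v)$ and $t_i=w(v)-d_{\Lambda_i}(v)$. By (iii), both $t_1$ and $t_2$ are at least $\lfloor t/2\rfloor$. By (ii), $t_1+t_2\ge t$, so the larger of them is at least $\lceil t/2\rceil$. As $\lfloor t/2\rfloor$ and $\lceil t/2\rceil$ cannot have opposite signs,

$$\varphi_v(t_1)+\varphi_v(t_2)\ \ge\ \varphi_v(\lfloor t/2\rfloor)+\varphi_v(\lceil t/2\rceil)\ =\ \varphi_v(t).$$

Summing over $v$ and adding (i), we obtain

$$2M_{\mathbb Z}(w)\ \ge\ f(\Lambda_1,w)+f(\Lambda_2,w)\ \ge\ f(\Lambda,2w)\ =\ M_{\mathbb Z}(2w).$$

Since $M(2w)=2M(w)$, this proves (3).

By (2) and (3), $0\le 2^ng(w)\le g(2^nw)\le|\mathcal E|$ for every $n\ge1$. Hence $g(w)=0$. ■

**Proof of Theorem 1.3.** Fix a proper pair and keep the notation above. Statements (1) and (2) remain valid, since they did not use the hypothesis of Theorem 1.1. Given $w\in\mathbb Z^V$, choose a collection $\Lambda$ with $f(\Lambda,4w)=M_{\mathbb Z}(4w)$ that has a quasi-equitable subpartition $\Lambda_1,\Lambda_2$. For a vertex $v$, put $t=4w(v)-d_\Lambda(v)$ and $t_i=2w(v)-d_{\Lambda_i}(v)$.

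By (i) and (ii), each term of $f(\Lambda_1\cup\Lambda_2,4w)$ is at least the corresponding term of $f(\Lambda,4w)$. So the optimality of $\Lambda$ gives

(4) $\varphi_v(t_1+t_2)=\varphi_v(t)$.

We claim that

(5) $\varphi_v(t_1)+\varphi_v(t_2)=\varphi_v(t)$.

This is trivial if $u(v)=0$, for then $\varphi_v\equiv0$. It follows from (4) if $t_1$ and $t_2$ do not have opposite signs. So suppose that $u(v)>0$ and, say, $t_1<0<t_2$. By (iii′), $t_1\ge2\lfloor t/4\rfloor$, and hence $t<0$. As $\varphi_v$ takes each negative value only once, (4) gives $t_1+t_2=t$. Now (iv′) applies and yields $t_2-t_1\le2$. Thus $t_1=-1$, $t_2=1$, and $t=0$, a contradiction. So (5) holds.

Summing (5) over $v$ and adding (i) gives $2M_{\mathbb Z}(2w)\ge M_{\mathbb Z}(4w)$, that is, $g(4w)\ge2g(2w)$ for all $w\in\mathbb Z^V$. By (2), this forces $g(2w)=0$. Halving an integral optimal solution of $\mathrm{Max}(A,l,u,2w)$ gives a half-integral optimal solution of $\mathrm{Max}(A,l,u,w)$, and Lemma 2.1 completes the proof. ■

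## 3 Applications

The proof of Theorem 1.1 makes little use of the fact that $A$ is an incidence matrix. In this section we use this to recover the two later results mentioned in the introduction.

### 3.1 Integral constraint matrices

Let $A$ be an integral matrix with rows indexed by $R$ and columns by $V$, and let $b\in\mathbb Q^R$. For a collection $\Lambda$ of rows, let $d_\Lambda$ be the sum of its members and let $b(\Lambda)$ be the sum of the corresponding entries of $b$. Define equitable subpartitions by (ii), (iii), and $b(\Lambda_1)+b(\Lambda_2)\ge b(\Lambda)$, and replace $\mathbf 1$ by $b$ in (1.1).

**Theorem 3.1** *Let $A$ be integral and $b$ rational. If the hypothesis of Theorem 1.1 holds with these definitions, then $Ax\ge b$, $x\ge\mathbf 0$ is box-TDI.*

**Proof.** With $b$ in place of $\mathbf 1$, the proofs of Lemma 2.1, (1), and (3) are unchanged. The slopes of $\varphi_v$ lie between $0$ and $u(v)$, so rounding $\alpha$ down changes $f(\alpha,w)$ by at most

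$$\sum_{r\in R}\Big(|b(r)|+\sum_{v\in V}u(v)\,|A_{rv}|\Big).$$

This bound is independent of $w$, and so it can replace $|\mathcal E|$ in (2). ■

Applying Theorem 3.1 to $-A$ and $-b$ gives the theorem of Ding, Tan, and Zang, in the form stated in [8].

**Corollary 3.2** [3] *Let $A$ be integral and $b$ rational. Suppose that for each collection $\Lambda$ of rows there are collections $\Lambda_1,\Lambda_2$ of rows with*

$$b(\Lambda_1)+b(\Lambda_2)\le b(\Lambda),\qquad d_{\Lambda_1}+d_{\Lambda_2}\ge d_\Lambda,\qquad d_{\Lambda_1},\,d_{\Lambda_2}\ge\lfloor d_\Lambda/2\rfloor. \tag{3.1}$$

*Then $Ax\le b$, $x\ge\mathbf 0$ is box-TDI.*

### 3.2 Box-perfect graphs

A graph is *box-perfect* if $Ax\le\mathbf 1$, $x\ge\mathbf 0$ is box-TDI, where $A$ is its clique-vertex incidence matrix. Corollary 3.2 specializes to the following result of Ding, Zang, and Zhao, whose hypothesis is an equivalent form, noted in [5], of their ESP property for graphs.

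**Corollary 3.3** [5] *If for each collection $\Lambda$ of cliques of a graph $G$ there are collections $\Lambda_1,\Lambda_2$ of cliques satisfying (3.1) with $b=\mathbf 1$, then $G$ is box-perfect.*
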